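# Learning averaged drifts at finite scale separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced models of multiscale stochastic systems are derived in the limit of infinite scale separation, but they are fitted to data in which the separation $n$ is finite. We ask how accurately one slow trajectory determines the averaged drift when the fast process is hidden and its dynamics are unknown. For a Brownian particle in a smooth, periodic, rapidly fluctuating potential in dimension $d$, we show that the minimax $L^2$ error has order
$$T^{-s/(2s+d)}+\kappa/n+1/n^2 .$$
Here $T$ is the observation time, $s$ is the smoothness, and $\kappa\le1$ bounds the Lévy area drift of the fluctuating force, which vanishes under detailed balance. The likelihood of the averaged model can have a bias of order $1/n$ even when $\kappa=0$. We attain the optimal rate with an explicit correction to this likelihood, built from third differences of the observed path. The corrected objective can also be used to train normalizing flows. For the lower bound, we construct fast Markov processes whose averaged drifts differ by order $\kappa/n+1/n^2$ and whose slow trajectories have exactly the same law.

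## 1 Introduction

A tagged molecule in a solvent is driven by variables that move much faster than it does and are rarely observed. Stochastic averaging replaces the force they exert by its equilibrium mean, which gives a closed stochastic differential equation (SDE) for the slow variable [2]. This averaged drift is the natural target of statistical learning.

Saha and Ganguly [1] learn it from one slow trajectory without modeling the fast dynamics. They represent the invariant distribution of the fast process by a normalizing flow and optimize the likelihood of the averaged SDE. Their inference setup treats the data as a path of the averaged equation. Their experiments use the multiscale system itself, with scale separations from $100$ to $15000$.

This leaves a question. At finite separation the position of the particle is correlated with the hidden force, so the mean force felt at a point is not the equilibrium mean force there. A longer trajectory does not remove this discrepancy from the likelihood. Is the resulting error a defect of the likelihood, or a limit on what the trajectory can reveal?

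We show that the first-order error has two parts. One can be estimated from the slow path and removed. The other is a Lévy area drift, and no method can separate it from the averaged drift.

**Contributions:**

- We determine the minimax rate for the averaged drift jointly in the observation time, the scale separation and the size of the area drift, with no logarithmic gap.
- We give a corrected likelihood that attains this rate. Under detailed balance it lowers the bias from $1/n$ to $1/n^2$, and this improvement carries over to flow-based estimators.
- We construct fast processes with different averaged drifts and identical slow laws. Both scale-dependent terms therefore persist with a known interaction kernel and an infinitely long trajectory.

## 2 Finite scale separation: Problem Setup

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with Lebesgue measure normalized to mass one. The slow process solves
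$$dX_t=b(X_t,Y_{nt})\,dt+dW_t. \tag{1}$$
The fast process $(Y_t)_{t\in\mathbb R}$ is stationary and càdlàg, takes values in some $\mathbb R^{d'}$, and is independent of the Brownian motion $W$. It need not be Markov. Its marginal law is $\pi_0$, and the averaged drift is
$$\bar b(x)=\int b(x,y)\,\pi_0(dy).$$
We take $X$ to be the stationary solution, constructed in Appendix A.1. Increments of $X$ are computed after lifting the path to $\mathbb R^d$.

**Goal:** We seek the best accuracy with which $\bar b$ can be estimated from $X$ alone, at a given finite $n$, uniformly over the unknown fast dynamics.

## 3 Methodology

**The first correction to averaging:** Fix an integer $s\ge\max(6,d)$ and a number $R\ge1$. Constants $c,C,n_0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,s,R$.

**Assumption 3.1.**

(i) The kernel $b$ is measurable, $b(\cdot,y)$ is the gradient of a function in $C^{s+1}(\mathbb T^d)$, and $|\partial_x^\alpha b|\le R$ for $|\alpha|\le s$.

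(ii) For $t\ge 0$, if $U$ is a bounded function of $(Y_u)_{u\le0}$ and $V$ is a bounded function of $(Y_u)_{u\ge t}$, then
$$|\operatorname{Cov}(U,V)|\le Re^{-t/R}\|U\|_\infty\|V\|_\infty .$$

Let $F_t=b(\cdot,Y_t)-\bar b$, and let $[f,h]=(f\cdot\nabla)h-(h\cdot\nabla)f$ be the Lie bracket. Define
$$g_{ik}=\int_0^\infty \mathbb E(F_0^iF_t^k)\,dt,\qquad \gamma=\int_0^\infty \mathbb E\big((F_0\cdot\nabla)F_t\big)\,dt,\qquad \omega=\frac12\int_0^\infty \mathbb E\big([F_0,F_t]\big)\,dt .$$
Assumption 3.1 gives $\|g\|_{C^s}+\|\omega\|_{C^{s-1}}\le C$. Gradient fields satisfy $(f\cdot\nabla)h+(h\cdot\nabla)f=\nabla(f\cdot h)$, so
$$\gamma=\omega+\tfrac12\nabla\operatorname{tr}g. \tag{2}$$

These coefficients are classical. The Green–Kubo matrix $g$ and the drift $\gamma$ form the first correction to the averaged generator [2, 7], and $\omega$ is the Lévy area drift [8, 9]. If $Y$ satisfies detailed balance, then $(Y_0,Y_t)$ is exchangeable and $\omega=0$.

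Let $\mathcal S(\kappa)$ be the set of systems $(b,Y)$ that satisfy Assumption 3.1 and $\|\omega\|_\infty\le\kappa$. Our main result follows. All proofs are in the appendix.

**Theorem 3.2 (Minimax rate).** *There is $R_0=R_0(s)$ such that, for $R\ge R_0$, $n\ge n_0$, $T\ge1$ and $\kappa\in[0,\infty]$,*
$$\inf_{\hat b}\ \sup_{\mathcal S(\kappa)}\ \mathbb E\|\hat b-\bar b\|_2\ \asymp\ T^{-s/(2s+d)}+\frac{\min(\kappa,1)}{n}+\frac1{n^2},$$
*where the infimum is over all estimators based on $(X_t)_{-1\le t\le T}$. The sum of the last two terms remains a lower bound, up to a constant, for one known kernel and observation of the entire path.*

The first term is the usual rate for single-scale diffusions [10]. With no restriction on $\omega$, it is attainable exactly when $n\gtrsim T^{s/(2s+d)}$. When $\omega=0$, the required separation drops to the square root of this quantity.

Earlier work establishes consistency as the separation tends to infinity. Papavasiliou, Pavliotis and Stuart [3] show that the parametric maximum likelihood estimator (MLE) is asymptotically unbiased in the averaging regime. Gailus and Spiliopoulos [4] treat small noise. Filtering removes the order-one bias that occurs under homogenization or colored noise [5, 6], and [1] studies the convergence of penalized flows to the MLE. Theorem 3.2 concerns the error that remains at finite $n$, and identifies how much of it can be removed.

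### 3.1 Inference Setup

We observe $X$ continuously on $[-1,T]$. The initial unit interval supplies lagged values. For a candidate drift $\beta$, the normalized negative log-likelihood of the averaged model is
$$\frac1{2T}\int_0^T|\beta(X_t)|^2dt-\frac1T\int_0^T\beta(X_t)\cdot dX_t. \tag{3}$$
This is the high-frequency limit of the likelihood used in [1]. Section 4 gives a reversible example in which its minimizer has bias of exact order $1/n$.

### 3.2 Estimation procedure

Choose any lag $\tau$ with
$$R\,n^{-1}\log n\le\tau\le n^{-2/3}, \tag{4}$$
and form the third difference
$$D_t=X_t-3X_{t-\tau}+3X_{t-2\tau}-X_{t-3\tau}.$$
For a scalar function $\psi$ and a vector field $\phi$, define, with Itô integrals,
$$A_T(\psi)=\frac1T\int_0^T\psi(X_t)\,(dt-D_t\cdot dX_t),$$
$$\Lambda_T(\phi)=\frac1T\int_0^T\Big\{\phi-(D_t\cdot\nabla)\phi+\tfrac12(\nabla\cdot\phi)D_t\Big\}(X_t)\cdot dX_t .$$
The corrected objective is
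$$\mathcal L_T(\beta)=\tfrac12A_T(|\beta|^2)-\Lambda_T(\beta). \tag{5}$$
Setting $D=0$ recovers (3). The objective uses neither the kernel nor the law of $Y$, and it depends on $n$ only through the window (4).

The correlation of $D_t$ with the next increment measures $g/n$, because the third difference cancels the slow contributions. Combining lags to cancel bias is a familiar device, used for microstructure noise in [11] and for correlated additive noise in [12]. By (2), $g$ determines the whole first correction to averaging except $\omega$. The corrected objective therefore targets
$$b^\star=\bar b+\omega/n .$$

Let $M=\lfloor\min(T^{1/(2s+d)},\tau^{-1/2})\rfloor$, and let $V_M$ be the space of real trigonometric vector fields of degree at most $M$ in each variable.

**Theorem 3.3 (Second-order accuracy).** *Suppose Assumption 3.1 and (4) hold, with $n\ge n_0$ and $T\ge1$. If $\hat b$ minimizes $\mathcal L_T$ over $\{\beta\in V_M:\|\beta\|_2\le2R\}$, then*
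$$\mathbb E\|\hat b-b^\star\|_2\le C\big(T^{-s/(2s+d)}+n^{-2}\big).$$

*Flow-based estimator:* When the kernel is known, (5) can be minimized over mixing distributions instead, for example over the pushforwards generated by a flow architecture.

**Proposition 3.4.** *Under the same hypotheses, let $\mathcal C$ be any nonempty deterministic family of fields $\int b(\cdot,y)\nu(dy)$ with $\nu$ a probability measure. If $\hat b_{\mathcal C}\in\mathcal C$ minimizes $\mathcal L_T$ over $\mathcal C$ to within $T^{-1/2}$, then*
$$\mathbb E\|\hat b_{\mathcal C}-\bar b\|_2\le C\Big(\inf_{\beta\in\mathcal C}\|\beta-\bar b\|_2+T^{-1/4}+\frac{\|\omega\|_\infty}{n}+\frac1{n^2}\Big).$$

### 3.3 Indistinguishable fast processes

Consider the kernel
$$b_*(x,y)=\nabla_x\log\big(1+y_1\cos(x_1-y_3)+y_2\cos2(x_1-y_3)\big)$$
for $|y_1|+|y_2|\le3/4$, extended by zero for other $y$. It comes from a pair potential with hidden position and shape. Let $e_1$ be the first coordinate vector.

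**Theorem 3.5 (Identical slow laws).** *There are absolute constants $c_0,n_1>0$ with the following property. For $n\ge n_1$ and $|a_1|,|a_2|\le c_0$, there is a stationary Markov process $Y^{a_1,a_2}$ such that:*

*(i) the system $(b_*,Y^{a_1,a_2})$ satisfies Assumption 3.1 with $R=R_0(s)$;*

*(ii) $\omega=a_1\sin(x_1)\,e_1$ and $\bar b=(-a_1/n+a_2/n^2)\sin(x_1)\,e_1$;*

*(iii) the law of $(X_t)_{t\in\mathbb R}$ does not depend on $(a_1,a_2)$.*

*For $a_1=a_2=0$, the force field $t\mapsto b_*(\cdot,Y_t)$ is time-reversible in law.*

Varying $a_1$ shows that the two summands of $b^\star$ cannot be separated. Varying $a_2$ shows that the term $n^{-2}$ in Theorem 3.3 is sharp. The processes depend on $n$, while the kernel and the constants do not. The construction uses the classical fact that a Doob transform has a likelihood ratio depending only on the endpoints of the path, as in the examples of [13, 14].

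**A note about detailed balance:** Theorem 3.5 also shows that reversibility of the hidden force cannot in general be verified from the slow path. It is prior physical information, and it doubles the order of accuracy that can be guaranteed.

## 4 Examples

**Tagged particle:** Take the solvent model of [1] with a smooth periodic pair potential $V$, so that $b(x,y)=-\sum_i\nabla V(x-y_i)$. The solvent is a reversible Ornstein–Uhlenbeck process, and its spectral gap gives Assumption 3.1(ii) for a suitable $R$. Hence $\omega=0$, and Theorem 3.3 estimates $\bar b$ itself with a scale-dependent error $O(n^{-2})$.

**Comparison with the MLE:** Let $d=1$ and $b(x,y)=y\sin x$ for $|y|\le1$. Let $Y$ be resampled uniformly from $[0,1]$ at the times of a unit-rate Poisson process. This process is reversible, and
$$\bar b=\tfrac12\sin x,\qquad g=\tfrac1{12}\sin^2x,\qquad\gamma=\tfrac1{12}\sin x\cos x .$$
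Minimizing (3) over mixing distributions gives $\hat m\sin x$, where $\hat m$ is the ratio $\int_0^T\sin X_t\,dX_t\big/\int_0^T\sin^2X_t\,dt$ clipped to $[-1,1]$.

By Lemma A.2(b), the stationary density of $X$ is proportional to $e^{-\cos x}$ up to $O(1/n)$. By Lemmas A.2(a) and A.3, as $T\to\infty$, $\hat m$ converges in probability to
$$\frac12+\frac1{6n}\,\frac{\int\sin^2x\,\cos x\,e^{-\cos x}dx}{\int\sin^2x\,e^{-\cos x}dx}+O(n^{-2}).$$
Pairing $x$ with $x+\pi$ shows that the coefficient of $1/n$ is strictly negative. Its value is about $-0.040$. Minimizing (5) over the same family has limiting error $O(n^{-2})$, by Proposition 3.4.

## 5 Conclusion

At finite scale separation, a slow trajectory determines the averaged drift plus $1/n$ times the area drift, with an optimal worst-case error of order $1/n^2$. It does not determine the two terms separately. An explicit correction of the likelihood attains this limit.

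Our results assume a periodic gradient force, constant diffusion, an autonomous fast process and continuous observation. The lower bound $1/n^2$ is proved for the class $\omega=0$. We do not know whether it is sharp for the smaller class of reversible fast processes.

## References

[1] A. Saha and A. Ganguly. Learning stochastic multiscale models through normalizing flows. arXiv:2605.09718, 2026.

[2] G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization.* Springer, 2008.

[3] A. Papavasiliou, G. A. Pavliotis and A. M. Stuart. Maximum likelihood drift estimation for multiscale diffusions. arXiv:0806.3248.

[4] S. Gailus and K. Spiliopoulos. Discrete-time statistical inference for multiscale diffusions. arXiv:1709.02223.

[5] A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart and A. Zanoni. Drift estimation of multiscale diffusions based on filtered data. arXiv:2009.13457.

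[6] G. A. Pavliotis, S. Reich and A. Zanoni. Filtered data based estimators for stochastic processes driven by colored noise. arXiv:2312.15975.

[7] S. Bo and A. Celani. Multiple-scale stochastic processes: decimation, averaging and beyond. arXiv:1612.04999.

[8] G. Gottwald and I. Melbourne. Time-reversibility and nonvanishing Lévy area. arXiv:2210.11867.

[9] S. H. Lim. Anomalous thermodynamics in homogenized generalized Langevin systems. arXiv:1911.07836.

[10] M. Giordano and K. Ray. Nonparametric Bayesian inference for reversible multidimensional diffusions. *Ann. Statist.* 50, 2022.

[11] L. Zhang, P. A. Mykland and Y. Aït-Sahalia. A tale of two time scales. *J. Amer. Statist. Assoc.* 100, 2005.

[12] C. Dieball, L. Rydin Gorjão, K. Lehnertz and D. Witthaut. Uncovering nonlinear dynamics hidden by correlated noise. arXiv:2611.41547, 2026.

[13] L. C. G. Rogers and J. W. Pitman. Markov functions. *Ann. Probab.* 9, 1981.

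[14] P. J. Fitzsimmons. Markov processes with identical bridges. arXiv:math/9803049.

[15] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 1968.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## A Theoretical details and results

Write $\varepsilon=1/n$, $b_t=b(\cdot,Y_{nt})$, $\tilde b_t=b_t-\bar b$ and $L_t^*f=\frac12\Delta f-\nabla\cdot(b_tf)$. We take $n_0$ large enough that the window (4) is nonempty and $3\tau\le1$.

### A.1 Conditional densities

Given $Y$, equation (1) is a diffusion with a measurable drift bounded by $R$. Aronson's two-sided Gaussian bounds [15] imply that its unit-time transition densities on the torus lie in $[c,C]$. Doeblin's argument then gives the following forgetting property.

**(F)** Given $Y$, two solutions started at or before time $t-u$ have laws on $[t,\infty)$ within $Ce^{-cu}$ in total variation.

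Sending the starting time to $-\infty$ defines the stationary solution uniquely in law. The conditional density $p_t$ of $X_t$ given $Y$ is a stationary function of $(Y_u)_{u\le nt}$. It satisfies $c\le p_t\le C$ and $\partial_tp_t=L_t^*p_t$. Put $\rho=\mathbb Ep_0$.

**Lemma A.1.** *We have $\|p_t\|_{C^6}\le C$. Over intervals of length at most one, the solution operator of $\partial_tf=L_t^*f$ has norm at most $C$ on $C^5$.*

*Proof.* Use Duhamel's formula
$$f_t=e^{(t-r)\Delta/2}f_r-\int_r^t\nabla\cdot e^{(t-u)\Delta/2}(b_uf_u)\,du .$$
For $u\le1$ and $a\in\{0,\frac12,\dots,\frac{11}2\}$, the operator $\nabla e^{u\Delta/2}$ maps $C^a$ to $C^{a+1/2}$ with norm at most $Cu^{-3/4}$. Taking $r=t-1$ and starting from $p_t\le C$, twelve applications give the first claim.

On $C^5$ the same operator has norm at most $Cu^{-1/2}$, so the singular Gronwall inequality gives the second claim. The same estimate in total variation gives uniqueness among measure-valued solutions. ∎

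### A.2 Mean of the corrected objective

For a matrix field $H$, write $(\nabla\cdot H)_k=\sum_i\partial_iH_{ik}$.

**Lemma A.2.**

*(a) Uniformly in $x$, $\ \mathbb E(b_0p_0)=\rho\bar b+\varepsilon\{\rho\gamma-\nabla\cdot(\rho g)\}+O(\varepsilon^2)$.*

*(b) $\|\nabla\rho-2\rho\bar b\|_2\le C\varepsilon$.*

*(c) There is a matrix field $H$ with $\|H-\varepsilon\rho g\|_{C^1}\le C\varepsilon^2$ such that, for bounded $\psi$,*
$$\mathbb E\big(\psi(X_0)D_0^i\,b_0^k(X_0)\big)=\int\psi H_{ik}.$$

*Proof.* We first prove a decoupling estimate. Let $U_t,V_t$ be fixed functions of $Y_{nt}$, bounded by $C$, with $\mathbb EU_0=0$. Then, for $|\alpha|\le2$ and every $x$,
$$\int_0^\infty\big|\mathbb E\big(U_0V_{-u}\,\partial^\alpha(p_{-u}-\rho)(x)\big)\big|\,du\le C\varepsilon^2. \tag{6}$$
Indeed, $\operatorname{Cov}(U_0V_{-u},\partial^\alpha p_{-u-v}(x))\to0$ as $v\to\infty$. Hence the expectation in (6) equals
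$$\int_0^\infty\operatorname{Cov}\big(U_0V_{-u},\ \partial^\alpha L^*_{-u-v}p_{-u-v}(x)\big)\,dv .$$
Both arguments are bounded, by Lemma A.1. Mixing across $(-u-v,-u)$ bounds the integrand by $Ce^{-nv/R}$. Since $U_0$ is centered, mixing across $(-u,0)$ also bounds it by $Ce^{-nu/R}$. It is therefore at most $Ce^{-n(u+v)/(2R)}$, which gives (6).

*Part (a).* In the same way,
$$\mathbb E(\tilde b_0^kp_0)=\int_0^\infty\mathbb E(\tilde b_0^k\,L^*_{-u}p_{-u})\,du .$$
By (6), replacing $p_{-u}$ with $\rho$ costs $O(\varepsilon^2)$. The resulting integrand is
$$-\sum_i\mathbb E\big(\tilde b_0^k\,\partial_i(\tilde b^i_{-u}\rho)\big)=\sum_i\Big\{\rho\,\mathbb E(\tilde b^i_{-u}\partial_i\tilde b_0^k)-\partial_i\big(\rho\,\mathbb E(\tilde b^i_{-u}\tilde b^k_0)\big)\Big\}.$$
Integrating in $u$ proves (a).

*Part (b).* Write $\bar b=\nabla\bar B$ with $\bar B(0)=0$, and set
$$z=\tfrac12\nabla\rho-\rho\bar b=\tfrac12e^{2\bar B}\nabla(\rho e^{-2\bar B}).$$
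Stationarity gives $\nabla\cdot z=\nabla\cdot\mathbb E(\tilde b_0p_0)$. Testing against $\rho e^{-2\bar B}$ yields
$$\int e^{-2\bar B}|z|^2=\int e^{-2\bar B}z\cdot\mathbb E(\tilde b_0p_0).$$
Part (a) and the Cauchy–Schwarz inequality give (b).

*Part (c).* Fix $i,k$, and define $Q_{r,t}$ by $\int fQ_{r,t}=\mathbb E\big((X^i_t-X^i_r)f(X_t)\mid Y\big)$. Itô's formula gives
$$\partial_tQ_{r,t}=L_t^*Q_{r,t}+J_t,\qquad Q_{r,r}=0,\qquad J_t=b_t^ip_t-\partial_ip_t .$$
By Lemma A.1, $\|J_t\|_{C^5}\le C$ and $\|Q_{r,t}\|_{C^5}\le C(t-r)$ for $t-r\le1$. Substituting the integral equation into itself, we obtain, in $C^1$ and for $a\le1$,
$$Q_{-a,0}=\int_0^a\Big(J_{-u}+\int_0^uL^*_{-v}J_{-u}\,dv\Big)du+O(a^3).$$

The required field is $H_{ik}=\mathbb E\big(b_0^k\,(3Q_{-\tau,0}-3Q_{-2\tau,0}+Q_{-3\tau,0})\big)$. Let $w$ equal $1,-2,1$ on the three successive thirds of $[0,3\tau]$. Then
$$H_{ik}=\int_0^{3\tau}w(u)\{K_1(u)+K_2(u)\}\,du+O(\tau^3),$$
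where
$$K_1(u)=\mathbb E(b_0^kJ_{-u}),\qquad K_2(u)=\int_0^u\mathbb E(b_0^k\,L^*_{-v}J_{-u})\,dv .$$
By (4), $\tau^3\le\varepsilon^2$. Also $\int w\,du=\int uw\,du=0$, so $w$ annihilates affine functions of $u$. All estimates below hold in $C^1$.

Up to a term constant in $u$, $K_1(u)$ equals $\mathbb E(\tilde b_0^kJ_{-u})=O(e^{-nu/R})$. For this term, replacing $w$ by the constant $1$ on $[0,\infty)$ costs $O(\varepsilon e^{-n\tau/R})=O(\varepsilon^2)$. Replacing $p_{-u}$ by $\rho$ inside $J_{-u}$ costs another $O(\varepsilon^2)$, by (6). Thus
$$\int wK_1\,du=\varepsilon\rho g_{ik}+O(\varepsilon^2).$$

At a fixed $x$, the integrand of $K_2$ and its first derivatives are finite sums of terms $\mathbb E(U_0V_{-v}Z_{-u})$. Here $U_t,V_t$ are bounded functions of $Y_{nt}$, not necessarily centered, and $Z_t=\partial^\alpha J_t(x)$ with $|\alpha|\le3$. With bars denoting means, such a term equals
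$$\bar U\bar V\bar Z+\bar Z\operatorname{Cov}(U_0,V_{-v})+\bar U\operatorname{Cov}(V_0,Z_{-(u-v)})+\mathbb E\big((U_0-\bar U)V_{-v}(Z_{-u}-\bar Z)\big).$$
Integrate over $v\in[0,u]$. The first term becomes linear in $u$. Each of the next two becomes a constant plus $O(\varepsilon e^{-nu/R})$. The last term is $O(e^{-n\max(v,u-v)/R})$, by mixing across either gap, and so integrates to $O(\varepsilon e^{-nu/(2R)})$.

Hence $K_2$ is affine in $u$ up to $O(\varepsilon e^{-nu/(2R)})$. This gives $\int wK_2\,du=O(\varepsilon^2)$ and proves (c). ∎

The integrals against $dW$ in $A_T$ and $\Lambda_T$ have mean zero. Integration by parts therefore gives
$$\mathbb EA_T(\psi)=\int\psi\mu,\qquad \mathbb E\Lambda_T(\phi)=\int\phi\cdot\ell,$$
where
$$\mu=\rho-\operatorname{tr}H,\qquad \ell=\mathbb E(b_0p_0)+\nabla\cdot H-\tfrac12\nabla\operatorname{tr}H .$$
By Lemma A.2 and (2), with errors in $L^2$,
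$$\begin{aligned}\ell&=\rho\bar b+\varepsilon\rho\omega-\tfrac\varepsilon2(\operatorname{tr}g)\nabla\rho+O(\varepsilon^2)\\&=\rho(1-\varepsilon\operatorname{tr}g)\bar b+\varepsilon\rho\omega+O(\varepsilon^2).\end{aligned}$$
Since $\mu=\rho(1-\varepsilon\operatorname{tr}g)+O(\varepsilon^2)$ uniformly, we conclude that for $n\ge n_0$,
$$c\le\mu\le C,\qquad\|\ell-\mu b^\star\|_2\le C\varepsilon^2. \tag{7}$$

### A.3 Variance and upper bounds

**Lemma A.3.** *Let $\Phi_t=\Phi(X_t,D_t,Y_{nt})$, where $|\Phi(x,z,y)|\le K(1+|z|/\sqrt\tau)$. Then $T^{-1}\int_0^T\Phi_t\,dt$ and $T^{-1}\int_0^T\Phi_t\,dX^k_t$ have variance at most $CK^2/T$.*

*Proof.* Since the drift is bounded and $3\tau\le1$, we have $\mathbb E(\Phi_t^2\mid Y,X_{t-1}=x)\le CK^2$ for every $x$.

For $t\ge2$, let $V$ be the conditional mean of $\Phi_t$ given $Y$, for the solution started from $0$ at time $t/2$. It is bounded by $CK$ and depends only on $(Y_u)_{u\ge nt/2}$. By (F),
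$$\big|\mathbb E(\Phi_t\mid Y,(X_u)_{u\le0})-V\big|\le CKe^{-ct}.$$
Hence $\operatorname{Cov}(\Phi_0,\Phi_t)=\operatorname{Cov}(\mathbb E(\Phi_0\mid Y),V)+O(K^2e^{-ct})$. The variable $\mathbb E(\Phi_0\mid Y)$ is bounded by $CK$ and depends only on $(Y_u)_{u\le0}$. Mixing now gives $|\operatorname{Cov}(\Phi_0,\Phi_t)|\le CK^2e^{-ct}$. For $t<2$ the same bound follows from the second moment. This proves the first claim.

For the second, apply the first to $\Phi b^k$ and use Itô's isometry for the martingale part. ∎

In particular,
$$\operatorname{Var}A_T(\psi)\le\frac{C\|\psi\|_\infty^2}{T},\qquad\operatorname{Var}\Lambda_T(\phi)\le\frac{C(\|\phi\|_\infty^2+\tau\|\nabla\phi\|_\infty^2)}{T}. \tag{8}$$

**Proof of Theorem 3.3.** Let $\beta_M$ be the orthogonal projection of $b^\star$ on $V_M$. Since $M\le n$,
$$\|\beta_M-b^\star\|_2\le C(M^{-s}+\varepsilon M^{1-s})\le CM^{-s}.$$
Moreover $\|\beta_M\|_2\le2R$ for $n\ge n_0$, and $\|\beta_M\|_\infty\le C$ because $s-1>d/2$.

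Let $\phi_1,\dots,\phi_N$ be the real orthonormal trigonometric basis of $V_M$, so that $N\le CM^d$. Consider the linear form $\xi(\phi)=\Lambda_T(\phi)-A_T(\beta_M\cdot\phi)$ on $V_M$. Its mean is $\phi\mapsto\int\phi\cdot(\ell-\mu\beta_M)$. Since $\tau M^2\le1$, (7) and (8) give
$$\mathbb E\|\xi\|\le C\big(\varepsilon^2+M^{-s}+\sqrt{N/T}\big).$$

The matrix $(A_T(\phi_j\cdot\phi_k))_{j,k}$ has mean at least $cI$, by (7). Each entry has variance at most $C/T$. By Chebyshev's inequality in the Frobenius norm, the matrix is at least $cI/2$ outside an event of probability $CN^2/T$.

Put $h=\hat b-\beta_M$. The inequality $\mathcal L_T(\hat b)\le\mathcal L_T(\beta_M)$ reads $\frac12A_T(|h|^2)\le\xi(h)$. Outside the exceptional event it gives $\|h\|_2\le C\|\xi\|$, and in all cases $\|h\|_2\le4R$. Therefore
$$\mathbb E\|\hat b-b^\star\|_2\le C\big(\varepsilon^2+M^{-s}+\sqrt{N/T}+N^2/T\big).$$
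The last two terms are $O(T^{-s/(2s+d)})$, because $s\ge d$. Finally, $M^{-s}\le C(T^{-s/(2s+d)}+\tau^{s/2})$ and $\tau^{s/2}\le\tau^3\le\varepsilon^2$. ∎

**Proof of Proposition 3.4.** Apply (8) to each Fourier mode. The centered forms $A_T-\mathbb EA_T$ and $\Lambda_T-\mathbb E\Lambda_T$ then have versions in the Sobolev space $H^{-s}$, with mean squared norm at most
$$\frac CT\sum_{k\in\mathbb Z^d}(1+|k|)^{2-2s}\le\frac CT .$$
We use these versions to define $\mathcal L_T$ simultaneously on $\mathcal C$. For $\beta\in\mathcal C$, both $\beta$ and $|\beta|^2$ are bounded in $H^s$. Thus $Z=\sup_{\mathcal C}|\mathcal L_T-\mathbb E\mathcal L_T|$ satisfies $\mathbb EZ\le CT^{-1/2}$.

Up to a constant, $\mathbb E\mathcal L_T(\beta)=\frac12\int\mu\,|\beta-\ell/\mu|^2$. Approximate minimality gives
$$\|\hat b_{\mathcal C}-\ell/\mu\|_2^2\le C\Big(\inf_{\beta\in\mathcal C}\|\beta-\ell/\mu\|_2^2+Z+T^{-1/2}\Big).$$
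By (7), $\|\ell/\mu-\bar b\|_2\le\varepsilon\|\omega\|_\infty+C\varepsilon^2$. Taking square roots and expectations completes the proof. ∎

### A.4 Construction of indistinguishable fast processes

**Proof of Theorem 3.5.** It suffices to take $d=1$, since the other coordinates are independent Brownian motions. For an odd periodic function $f$, let $S(f)$ be the coefficient of $\sin x$ in its Fourier series.

*Step 1: block processes.* A *pattern* is a family of odd forces
$$\zeta_u=\partial_x\log\big(1+y_1(u)\cos x+y_2(u)\cos2x\big),\qquad0\le u<2,$$
with piecewise continuous coefficients and $|y_1|+|y_2|\le3/4$. Fix a finite list $\mathcal P$ of patterns and weights $\eta_\zeta\in[-1,1]$.

The fast process alternates between rests and blocks. A rest has zero force and an independent exponential duration of mean one. A block has duration two. Independently for each block, choose $\zeta$ uniformly from $\mathcal P$, and then choose $\theta\in[0,2\pi)$ with density $(1+\eta_\zeta\cos\theta)/(2\pi)$. The force at age $u$ is $\zeta_u(\cdot-\theta)$.

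We take the stationary version and call the sequence of switching times the *clock*. Recording $(y_1,y_2,\theta)$, the pattern index and the age, with a single state for rest, gives a Markov process in $\mathbb R^5$ with force $b_*(\cdot,Y_t)$. From any state, it is at rest two time units later with probability at least $e^{-2}$. Doeblin's theorem gives the mixing bound with absolute constants, and (i) follows.

For odd $f$,
$$\frac1{2\pi}\int_0^{2\pi}f(x-\theta)(1+\eta\cos\theta)\,d\theta=\frac\eta2\,S(f)\sin x. \tag{9}$$
Given the clock, forces in different blocks are independent, and by (9) their means are multiples of $\sin x$. Their bracket thus has mean zero. Centering the forces does not change the mean bracket, since $[\bar b,\bar b]=0$. So only pairs of times in the same block contribute to $\omega$.

The age has density $1/3$ on $[0,2)$, and brackets of odd functions are odd. Using (9) again,
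$$\bar b=\frac{\mathsf m(\eta)}{6|\mathcal P|}\sin x,\qquad\omega=\frac{\mathsf a(\eta)}{6|\mathcal P|}\sin x, \tag{10}$$
where
$$\mathsf m(\eta)=\sum_\zeta\eta_\zeta\int_0^2S(\zeta_u)\,du,\qquad\mathsf a(\eta)=\frac12\sum_\zeta\eta_\zeta\iint_{u<u'}S([\zeta_u,\zeta_{u'}])\,du\,du' .$$

*Step 2: invisible weights.* Let $\mathcal E^{\zeta,\theta}$ be the Girsanov density of the slow path during one block, relative to Brownian motion from the same point. Call $\eta$ *invisible* if, for every starting point,
$$\sum_\zeta\eta_\zeta\int_0^{2\pi}\mathcal E^{\zeta,\theta}\cos\theta\,d\theta=0\quad\text{almost surely}.$$
This condition is linear in $\eta$. It says that the law of the slow path during a block is the same as for $\eta=0$.

Condition on the clock, whose law does not involve $\eta$, and start $X$ from $0$ at the beginning of a rest. The pair $(\zeta,\theta)$ of each block is independent of the preceding slow path. Concatenating rests and blocks therefore gives the same slow law for all invisible $\eta$. By (F), we may send the starting time to $-\infty$. Thus all invisible weights give the same stationary slow law.

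We construct two invisible weight vectors. If $v>0$ solves $\partial_tv+\frac12v''=0$, Itô's formula shows that the Girsanov density of the drift $\partial_x\log v$ on $[0,\varepsilon]$ is $v(\varepsilon,X_\varepsilon)/v(0,X_0)$. Put
$$f_y=\partial_x\log(1+y\cos x)=-\frac{y\sin x}{1+y\cos x}.$$
The choice $v=1+ye^{t/2}\cos x$ has drift $f_{ye^{t/2}}$. For a path from $x$ to $x'$, its density is
$$1+\big(e^{\varepsilon/2}\cos x'-\cos x\big)\frac{y}{1+y\cos x}. \tag{11}$$

*Step 3: the first invisible direction.* Consider the solutions
$$v_\pm=1\pm\tfrac12e^{t/2}\cos x,\qquad v_0=\tfrac78-\tfrac18e^{2t}\cos2x,$$
and let $\sigma_\pm=1$, $\sigma_0=-2$. At $t=0$ we have $v_0=v_+v_-$ and $v_++v_-=2$, so
$$\sum_i\frac{\sigma_i}{v_i(0,x)}=0. \tag{12}$$

Also $v_0(\varepsilon,x)=k(1-r_0^2\cos^2x)$, where $k=(7+e^{2\varepsilon})/8$ and $r_0=e^\varepsilon/(2\sqrt k)$. Partial fractions give
$$\frac1{v_i(\varepsilon,x)}=\sum_{y\in E_i}\lambda_{i,y}\frac y{1+y\cos x},\qquad\sum_{y\in E_i}\lambda_{i,y}=0. \tag{13}$$
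Here $E_\pm=\{0,\pm e^{\varepsilon/2}/2\}$ and $E_0=\{0,r_0,-r_0\}$. For $y\neq0$ the coefficients are $\lambda_{\pm,y}=1/y$ and $\lambda_{0,y}=1/(2ky)$. The second identity defines $\lambda_{i,0}$.

For $y\in E_i$, define the pattern $(i,y)$ by
$$\zeta_u=\partial_x\log v_i(\varepsilon u,\cdot)\quad(0\le u<1),\qquad\zeta_u=f_{ye^{\varepsilon(u-1)/2}}\quad(1\le u<2).$$
Give it weight $\eta^A_{i,y}=\sigma_i\lambda_{i,y}$. Let $x,x',x''$ be the values of $X-\theta$ at the start, middle and end of the block. By (11), (13) and then (12),
$$\sum_{i,y}\eta^A_{i,y}\,\mathcal E^{(i,y),\theta}=\sum_i\sigma_i\,\frac{v_i(\varepsilon,x')}{v_i(0,x)}\cdot\frac{e^{\varepsilon/2}\cos x''-\cos x'}{v_i(\varepsilon,x')}=0 .$$
Thus $\eta^A$ is invisible.

To compute its effect, put $G_i=1/v_i(0,\cdot)$ and $\varphi_i=\partial_x\log v_i(0,\cdot)$. Then $G_i'=-\varphi_iG_i$ and $G_i''=(\varphi_i^2-\varphi_i')G_i$. Differentiating (12) once and twice gives
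$$\sum_i\sigma_i\varphi_iG_i=0,\qquad\sum_i\sigma_i\varphi_i'G_i=\sum_i\sigma_i\varphi_i^2G_i=:I. \tag{14}$$
Eliminating $G_0$ and $\varphi_0$ yields
$$I=\frac{G_+G_-}{G_++G_-}(\varphi_+-\varphi_-)^2=\tfrac12(\varphi_+-\varphi_-)^2 .$$
In particular, $k_A:=S(I\sin x)>0$. At $t=0$ we have $\partial_t(1/v_i)=\frac12(\varphi_i'+\varphi_i^2)G_i$, and hence
$$\sum_i\frac{\sigma_i}{v_i(\varepsilon,\cdot)}=\varepsilon I+O(\varepsilon^2).$$

The first halves of the patterns cancel in $\mathsf m(\eta^A)$, by (13). The second halves contribute $\int_0^1S(\Psi(\varepsilon,\varepsilon u))\,du$, where
$$\Psi(\varepsilon,t)=\sum_{i,y}\eta^A_{i,y}f_{ye^{t/2}}$$
is smooth in $(\varepsilon,t)$ near zero. At $\varepsilon=0$ the weights at each of $y=\pm\frac12$ sum to zero, so $\Psi(0,t)=0$ and $\partial_t\Psi=O(\varepsilon)$. By (13), $\Psi(\varepsilon,0)=-\varepsilon I\sin x+O(\varepsilon^2)$. Therefore $\mathsf m(\eta^A)=-k_A\varepsilon+O(\varepsilon^2)$.

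At $\varepsilon=0$ each pattern is constant on each half. By (13), $\mathsf a(\eta^A)$ is then the sine coefficient of $\frac12\sum_i\sigma_i[\varphi_i,-G_i\sin x]$. This function equals $I\sin x$, by (14) and the identity $[\varphi,h]=(\varphi h)'-2\varphi'h$. We have shown
$$\mathsf a(\eta^A)=k_A+O(\varepsilon),\qquad(\mathsf m+\varepsilon\mathsf a)(\eta^A)=O(\varepsilon^2). \tag{15}$$

*Step 4: the second invisible direction.* For $0<q<1$, set $r=-2q/(1+q^2)$ and $z=(1+q^2)/(1-q^2)$. The Poisson kernel gives
$$\frac r{1+r\cos x}=-\frac{2q}{1-q^2}\sum_{j\in\mathbb Z}q^{|j|}e^{\mathrm ijx},\qquad f_r=2\sum_{j\ge1}q^j\sin jx .$$
Consider the pattern equal to $f_{re^{\varepsilon u/2}}$ for $u<1$ and to zero afterwards.

The function $\cos\theta\,\{e^{\varepsilon/2}\cos(x'-\theta)-\cos(x-\theta)\}$ has only the frequencies $0,\pm2$ in $\theta$. By (11), $\int\mathcal E^{\zeta,\theta}\cos\theta\,d\theta$ is therefore a linear combination of
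$$\frac{2q}{1-q^2}=q(z+1)\qquad\text{and}\qquad\frac{2q^3}{1-q^2}=q(z-1),$$
with coefficients that do not depend on $q$.

Take three such patterns, with $q_j=j/10$ for $j=1,2,3$, and weights
$$\eta^B_j=\Big(q_j\prod_{l\ne j}(z_j-z_l)\Big)^{-1}.$$
For a polynomial $P$, the sum $\sum_j\eta_j^Bq_jP(z_j)$ is its second divided difference at $z_1,z_2,z_3$. It vanishes for affine $P$, so $\eta^B$ is invisible. For $P=z^2+z^3$ it equals $k_B:=1+z_1+z_2+z_3>0$.

Along $t\mapsto re^{t/2}$, differentiation gives
$$\dot q=\tfrac12qz,\qquad\dot z=\tfrac12z(z^2-1),\qquad\ddot q=\tfrac14q(z^3+z^2-z).$$
Since $S(f_r)=2q$, one pattern has $\int S(\zeta_u)\,du=2q+\varepsilon\dot q+\frac13\varepsilon^2\ddot q+O(\varepsilon^3)$. Hence
$$\mathsf m(\eta^B)=\tfrac1{12}k_B\varepsilon^2+O(\varepsilon^3).$$

Next, $\frac12\iint_{u<u'}[\zeta_u,\zeta_{u'}]=\frac\varepsilon{12}[f_r,\dot f_r]+O(\varepsilon^2)$, where $\dot f_r=z\sum_{l\ge1}lq^l\sin lx$. From
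$$[\sin jx,\sin lx]=\tfrac{l-j}2\sin(j+l)x+\tfrac{j+l}2\sin(j-l)x$$
we get
$$S([f_r,\dot f_r])=-z\sum_{l\ge1}(2l+1)q^{2l+1}=qz-\tfrac12q(z^2+z^3).$$
Consequently,
$$\mathsf a(\eta^B)=-\tfrac1{24}k_B\varepsilon+O(\varepsilon^2),\qquad(\mathsf m+\varepsilon\mathsf a)(\eta^B)=\tfrac1{24}k_B\varepsilon^2+O(\varepsilon^3). \tag{16}$$

*Step 5: choice of weights.* Let $\mathcal P$ consist of the ten patterns above and their ten time reversals. Extend $\eta^A,\eta^B$ by zero. For small $\varepsilon$, these vectors are bounded and every pattern satisfies $|y_1|+|y_2|\le3/4$.

By (15) and (16), the linear map $\eta\mapsto\big(\mathsf a,\ \varepsilon^{-2}(\mathsf m+\varepsilon\mathsf a)\big)$ has, in the basis $\eta^A,\eta^B$, the matrix
$$\begin{pmatrix}k_A+O(\varepsilon)&O(\varepsilon)\\O(1)&k_B/24+O(\varepsilon)\end{pmatrix}.$$
Its inverse is bounded for small $\varepsilon$. If $c_0$ is small, we can therefore choose an invisible $\eta$ with $\|\eta\|_\infty\le1$ and image $6|\mathcal P|(a_1,a_2)$. Now (10) gives (ii), and Step 2 gives (iii).

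For $a_1=a_2=0$ we have $\eta=0$. The laws of the clock and of a block are then both invariant under time reversal, which proves the last assertion. ∎

### A.5 The minimax rate

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.3, because $\|b^\star-\bar b\|_2\le\min(\kappa,C)/n$.

For the scale-dependent lower bound, apply Theorem 3.5 with $(a_1,a_2)=(0,0)$ and with $(a_1,a_2)=(-\min(\kappa,c_0),c_0)$. Both systems lie in $\mathcal S(\kappa)$, use the kernel $b_*$, and have the same slow law. Their averaged drifts are at $L^2$ distance
$$\frac1{\sqrt2}\Big(\frac{\min(\kappa,c_0)}n+\frac{c_0}{n^2}\Big).$$
By the triangle inequality, every estimator has risk at least half this distance under one of them. This holds even if the entire path is observed.

The remaining term follows from the standard hypercube argument. Let $m=\lceil T^{1/(2s+d)}\rceil$, and let $\chi\ne0$ be smooth with compact support in $(0,2\pi)^d$. For signs $\sigma_k\in\{\pm1\}$, set
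$$B_\sigma(x)=\delta m^{-s-1}\sum_{k\in\{0,\dots,m-1\}^d}\sigma_k\,\chi(mx-2\pi k).$$
For small $\delta$, the system with $b=\nabla B_\sigma$ and constant $Y$ lies in $\mathcal S(0)$. Its stationary density is proportional to $e^{2B_\sigma}$.

Changing one sign changes the drift by a squared $L^2$ distance of order $\delta^2m^{-2s-d}$. The Kullback–Leibler divergence between the initial laws is at most $C\|B_\sigma-B_{\sigma'}\|_2^2$. By Girsanov's theorem, the divergence between the path laws is thus at most $CT\delta^2m^{-2s-d}\le C\delta^2$. Fix $\delta$ so small that, by Pinsker's inequality, neighboring laws are within $1/2$ in total variation.

Assouad's lemma [16, Theorem 2.12] then states that, for any estimator of the signs, the number $N_{\rm err}$ of wrong signs has mean at least $m^d/4$ under some $\sigma$. Given $\hat b$, estimate each sign by the closer of the two candidate drifts on its cell. Then
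$$\|\hat b-\nabla B_\sigma\|_2\ge cm^{-s-d/2}\sqrt{N_{\rm err}}\ge cm^{-s-d}N_{\rm err},$$
since $N_{\rm err}\le m^d$. The maximal risk is therefore at least $cm^{-s}\ge cT^{-s/(2s+d)}$. Averaging the two lower bounds completes the proof. ∎
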